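# Geometric Multi-Cover and Packing with Arbitrary Demands via Gradual Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *multi-cover* problem, every point must be covered by a prescribed number of distinct objects. For disks, pseudodisks and other non-piercing regions, the best guarantee known for arbitrary demands has been $2+\epsilon$, even with unit weights. We give a randomized polynomial-time approximation scheme (PTAS) for arbitrary demands, provided that the weights lie within a constant factor of one another. Under the same condition we give a PTAS for packing with arbitrary capacities. Both schemes apply to every set system whose subsystems have supports excluding a fixed minor, including halfspaces in $\mathbb R^3$ and balls in minor-free graphs. The main tool is a way of merging several solutions into one, gradually over many scales, so that constraints of all sizes are nearly preserved at once.

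The condition on the weights cannot be dropped. Under the exponential time hypothesis, multi-cover and packing by disks with unrestricted weights and demands admit no PTAS, and no scheme running in time $n^{(\log n/\epsilon)^{O(1)}}$.

## 1 Introduction

Let $A$ be a $0,1$-matrix with column set $V$, and let $n$ be its number of rows plus columns. We regard each row $e$ as a subset of $V$. Given positive weights $w_v$ and non-negative integers $d_e$, the *multi-cover* and *packing* problems are

$$\text{(MC)}\quad \min\{w^Tx : Ax\ge d,\ x\in\{0,1\}^V\},\qquad\quad \text{(PK)}\quad \max\{w^Tx : Ax\le d,\ x\in\{0,1\}^V\}.$$

In the basic geometric example, the columns are disks and the rows are points.

Two methods are known to exploit the geometry. The first is LP rounding. Building on Varadarajan [24], Chan, Grant, Könemann and Sharpe [8] obtained an $O(1)$-approximation for weighted set cover whenever the shallow cell complexity is linear. Chekuri, Clarkson and Har-Peled [9] gave constant factors for unweighted multi-cover by disks and by halfspaces in $\mathbb R^3$, and Bansal and Pruhs [2] extended the theorem of [8] to weighted multi-cover. Ene, Har-Peled and Raichel [13] gave constant factors for packing. Rounding tolerates arbitrary demands, but it loses the integrality gap.

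The second method uses separators. Local search gives a PTAS for unit weights and unit demands [19, 3, 1], and it extends to bounded demands and capacities [21, 22]. For arbitrary weights and unit demands, Mustafa, Raman and Ray [18] gave a quasi-polynomial scheme.

Raman and Ray [22] combined the two methods. They treat small and large demands separately and obtain a $(2+\epsilon)$-approximation for unweighted multi-cover by non-piercing regions. To our knowledge, no approximation scheme for arbitrary demands was known, even for disks of unit weight. We give one, and we show that it cannot be extended to arbitrary weights.

### 1.1 Supports and main results

The *trace* of a row $e$ on $X\subseteq V$ is $e\cap X$.

**Definition 1.1.** *A* support *on $X\subseteq V$ is a graph with vertex set $X$ in which every non-empty trace induces a connected subgraph. The matrix $A$ is* $h$-supported *if every $X\subseteq V$ has a support with no $K_h$ minor.*

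Our algorithm sees only the matrix and never computes a support.

**Theorem 1.1.** *Fix $h$. For $h$-supported matrices, weights in $[1,\rho]$ and arbitrary $d$, both (MC) and (PK) have randomized algorithms that return a feasible solution whose expected weight is within a factor $1\pm\epsilon$ of the optimum. The expected running time is $n^{2^{\mathrm{poly}(\rho/\epsilon)}}$.*

**Theorem 1.2.** *There is a constant $c>0$ such that the following holds under the exponential time hypothesis (ETH). For every sufficiently small fixed $\epsilon>0$, no algorithm with running time $2^{(\log n)^{c/\epsilon}}$ approximates weighted multi-cover of points by disks in $\mathbb R^2$ within $1+\epsilon$. The same holds for weighted packing of disks under point capacities, with factor $1-\epsilon$. The weights and the entries of $d$ can be taken to be integers at most $n$.*

For randomized algorithms, we assume the randomized form of ETH. Theorem 1.2 uses large weights and large demands together, and it says nothing about weighted instances with bounded demands.

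The difficulty in Theorem 1.1 lies in the intermediate demands. Suppose we cut the instance into pieces and solve each piece by sampling from a distribution over local solutions. Rows much smaller than a piece are satisfied exactly, and rows much larger are nearly satisfied by concentration. Rows comparable to a piece can fail badly. Since rows of every size may be tight at once, changing the size of the pieces does not help.

We therefore spread each random choice over many nested scales, so that no single scale has much influence on it. Each row is sensitive to only one scale and suffers only a small error. This is Lemma 2.7, the main new step.

### 1.2 Applications

Throughout this subsection, weights lie within a fixed constant factor of one another, demands and capacities are arbitrary, and the schemes are randomized.

**Non-Piercing Regions.** A family of connected plane regions, bounded by Jordan curves in general position, is *non-piercing* if the difference of any two members is connected. Disks, pseudodisks and axis-parallel squares are examples, and points are a degenerate case. Raman and Ray [21] proved the following. If $\mathcal B$ and $\mathcal R$ are finite non-piercing families, there is a planar graph on $\mathcal B$ in which the regions meeting any given member of $\mathcal R$ induce a connected subgraph. Hence the intersection matrix is $5$-supported.

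**Corollary 1.1.** *There is a PTAS for multi-covering points by non-piercing regions, for multi-hitting such regions by given points, for multi-domination in their intersection graphs, and for the corresponding packing problems.*

**Halfspaces.** Let the columns be points in $\mathbb R^3$, perturbed into general position, and let the rows be halfspaces. Start with the planar edge graph of the convex hull, and join one hull vertex $a$ to all other points. Each interior point lies in a tetrahedron spanned by $a$ and a facet; join it to the vertices of that facet. This is a support. It arises from an apex graph by gluing copies of $K_5$ along cliques, so it has no $K_6$ minor.

If the columns are halfspaces, write them as vectors in $\mathbb R^4$ in general position. If their convex hull avoids the origin, central projection gives the previous case. Otherwise five of them surround the origin, and every row contains one of the five. Joining these five to all other columns gives a support with no $K_7$ minor.

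**Corollary 1.2.** *There is a PTAS for (MC) and (PK) on point–halfspace incidence matrices in $\mathbb R^3$, with either points or halfspaces as columns.*

**Graphs.** Let the columns be vertices of a connected $K_h$-minor-free graph with positive edge lengths, and let the rows be balls of arbitrary radii. Contracting the Voronoi cells of $X$ gives a support on $X$. Indeed, a shortest path from the center of a ball to a member of its trace meets only cells of members of that trace.

**Corollary 1.3.** *On graphs excluding a fixed minor, there is a PTAS for opening facilities of minimum weight so that each client $c$ has at least $d_c$ of them within distance $r_c$.*

## 2 Proof of Theorem 1.1

Hidden constants depend only on $h$. For a non-negative vector $x$, the *mass* of $X\subseteq V$ is $x(X)=\sum_{v\in X}x_v$. We identify sets with their indicator vectors. Being $h$-supported is preserved by taking submatrices and by adding singleton rows.

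### 2.1 Cells and sampling

We begin with a standard bound on the shallow cell complexity; compare [10, 1].

**Lemma 2.1.** *On any $N$ columns there are $O(Nk^h)$ distinct non-empty traces of size at most $k$.*

*Proof.* Assume $k\ge2$, and join two columns if they lie in a common trace of size at most $k$. Given a subset $X$ of the columns, sample each member with probability $1/k$. Each edge inside $X$ becomes a two-element trace on the sample with probability $\Omega(k^{-2})$. Two-element traces are edges of any support, and $K_h$-minor-free graphs have linearly many edges. So $X$ spans $O(k|X|)$ edges.

We can therefore order the columns so that each has $O(k)$ later neighbors. No $h$ columns are shattered, since their support would be $K_h$. By the Sauer–Shelah lemma, each column is first in $O(k^{h-1})$ of the traces. ∎

The next lemma, proved by symmetrization [23], confines all large sampling errors to a set of small mass.

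**Lemma 2.2.** *For $0<\eta<1$ there is an integer $m_\eta=O(\eta^{-3})$ with the following property. Let $Z=\sum_iZ_i$, where the $Z_i$ are independent non-negative random vectors with $Z_i(V)\le b$, and let $z=E[Z]$. Call a row $e$* bad *if*
$$Z(e)+z(e)\ge m_\eta b\qquad\text{and}\qquad |Z(e)-z(e)|>\eta\,(Z(e)+z(e)).$$
*Then the union $U$ of the bad rows satisfies $E[Z(U)+z(U)]\le\eta\, z(V)$.*

*Proof.* Scale so that $b=1$. Given the $Z_i$, independently let $\xi_i$ be column $v$ with probability $(Z_i)_v$, and let it be void with the remaining probability. Let $(\xi_i')$ be a copy of $(\xi_i)$ independent of everything else. Let $X_e$ and $X'_e$ count the variables of the two sequences that land in $e$. Call $e$ *lopsided* if $X_e+X_e'\ge m_\eta/2$ and $|X_e-X_e'|\ge\frac\eta4(X_e+X_e')$.

Condition on the $Z_i$ and on one particular variable landing at a column $v\in U$. Take a bad row $e\ni v$ and put $s=Z(e)+z(e)$. The conditional means of $X_e$ and $X'_e$ differ from $Z(e)$ and $z(e)$ by at most $1$ in total, and the variances sum to at most $s$. By Chebyshev's inequality, with probability at least $1/2$,
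$$|X_e-Z(e)|+|X_e'-z(e)|\le\eta s/2,$$
in which case $e$ is lopsided. Now $E[Z(U)+z(U)]$ is the expected number of variables landing in $U$. It is therefore at most twice the expected number landing in lopsided rows.

To bound the latter, condition only on the unordered pairs $\{\xi_i,\xi_i'\}$, and let $N$ variables be non-void. By Lemma 2.1, $O(Nm^h)$ traces on the sampled columns contain exactly $m$ variables. For each of them, $X_e-X'_e$ is a sum of at most $m$ independent signs. So the expected number of variables in lopsided rows is at most
$$O(N)\sum_{m\ge m_\eta/2}m^{h+1}\exp(-\eta^2m/32)\le \eta N/4$$
for a suitable $m_\eta=O(\eta^{-3})$. Finally, $E[N]=2z(V)$. ∎

We shall make small repairs with the following constant-factor rounding, a special case of the result of [2].

**Lemma 2.3.** *Given $x\in[0,1]^V$ with $Ax\ge d$, we can find an integer solution with $O(x(V))$ columns in expectation.*

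*Proof.* Let $\Lambda=\max\{2,m_{1/3}\}$. Take all columns with $x_v\ge1/\Lambda$, reduce the demands accordingly, and discard satisfied rows. Sample each other column with probability $z_v=\Lambda x_v$, and apply Lemma 2.2 with $\eta=1/3$ and $b=1$. A row that is not bad receives at least $z(e)/2\ge d_e$ columns. Repeat the sampling on the bad rows and their union. The expected mass falls by a factor of $3$ in each round. ∎

### 2.2 Dividing a fractional solution

We need separators whose quality depends only on the ratio of the total mass to the largest row mass. Neither $n$ nor the smallest entry of $x$ may enter the bound.

A *component* of $X\subseteq V$ is a connected component of the hypergraph formed by the traces on $X$. The first lemma uses a flow-crossing argument in the style of [4, 17] and the random partition of [5].

**Lemma 2.4.** *Suppose every row has mass at most $1$, and $x(V)\le N$. Given a set $T$ of $t\ge2$ rows, we can find $S\subseteq V$ with $x(S)=O(\sqrt N\log t)$ such that every component of $V\setminus S$ meets at most $t/2$ rows of $T$.*

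*Proof.* A *path* is a sequence $e_0,v_1,e_1,\dots,v_j,e_j$ with $j\ge1$, distinct columns $v_i$, and $v_i\in e_{i-1}\cap e_i$. Consider the maximum flow $f$ along paths between distinct members of $T$, subject to two constraints. Each ordered pair carries at most $1/t^2$, and each column $v$ carries at most $cx_v/\sqrt N$, where $c>0$ is a small constant. We claim that the flow value is less than $1/16$.

Suppose not. Let $H$ be obtained from $K_h$ by replacing every edge by a path of four edges. It is bipartite; let $s$ be its number of vertices, and orient its edges from one side to the other. Map the vertices of $H$ independently and uniformly to $T$. For each edge $\phi$, independently choose a path $P_\phi$ between the images of its ends. Path $P$ is chosen with probability $t^2f_P$, and the edge fails with the remaining probability.

An edge succeeds with probability at least $1/16$. Since $H\subseteq K_{s,s}$, two applications of Jensen's inequality show that all edges succeed with probability at least $16^{-s^2}$.

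Vertex-disjoint edges $\phi,\psi$ *conflict* if a column of $P_\psi$ lies in a row of $P_\phi$. These two paths are independent, and each has law $f$. The expected number of rows on $P_\phi$ is at most $2c\sqrt N$, and $P_\psi$ has a column in any given row with probability at most $c/\sqrt N$. So a conflict has probability at most $2c^2$. If $2c^2s^4<16^{-s^2}$, some outcome has no failure and no conflict. Fix such an outcome.

Let $X$ consist of the columns on the chosen paths, and take a $K_h$-minor-free support on $X$. Let $R_\phi$ be the union of the traces on $X$ of the rows of $P_\phi$. Each $R_\phi$ is connected, and $R_\phi$ meets $R_{\phi'}$ when $\phi$ and $\phi'$ share a vertex. Conversely, a column of $R_\phi\cap R_{\phi'}$ lies on some $P_\psi$, and then $\psi$ shares a vertex with both $\phi$ and $\phi'$.

For each vertex $a$ of $K_h$, let $B_a$ be the union of the $R_\phi$ over the edges $\phi$ of $H$ at $a$. For each edge $ab$ of $K_h$, let $M_{ab}$ be the union over its two middle edges. The sets $B_a$ are connected and pairwise disjoint, and so are the sets $M_{ab}$. Moreover, $M_{ab}$ meets $B_a$ and $B_b$ and no other such set. This gives a $K_h$ minor, a contradiction.

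By LP duality, we can now compute lengths $\ell_v\ge0$ with
$$\frac c{\sqrt N}\sum_v x_v\ell_v+\frac1{t^2}\sum_{e\ne e'\in T}\max\{0,1-\mathrm{dist}(e,e')\}<\frac1{16}.$$
Here the length of a path is the total length of its columns, and $\mathrm{dist}(e,e)=0$. In particular, at most $t/2$ members of $T$ can be pairwise within distance $1/2$.

Order $T$ randomly and choose a radius uniformly in $[0,1/4]$. Assign each row to the first member of $T$ within that radius, or to none. Let $S$ consist of the columns lying in two rows with different assignments. Members of $T$ that meet the same component of $V\setminus S$ have the same assignment, so they are within distance $1/2$.

For a column $v$, sort $T$ by distance to the nearest row containing $v$. The $j$-th member is the first to capture such a row, and yet misses another, with probability at most $4\ell_v/j$. Hence $E[x(S)]=O(\log t)\sum_v x_v\ell_v=O(\sqrt N\log t)$. We repeat until $x(S)$ is at most twice this bound. ∎

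**Lemma 2.5.** *Suppose every row and every column has mass at most $1$, and $x(V)=N\ge2$. We can find $S$ with $x(S)=O(N^{2/3})$ such that every component of $V\setminus S$ has mass at most $N/2$.*

*Proof.* Add all singleton rows. We delete columns in rounds $j=0,1,\dots$ for as long as some component $C$ has mass more than $N/2$. At the start of round $j$, every trace on $C$ will have mass at most $2^{-j}$.

Greedily pick rows, each having mass more than $2^{-j-1}$ in $C$ outside the rows picked before it. At most $2^{j+1}N$ rows are picked. Apply Lemma 2.4 repeatedly to the current large component, with masses scaled by $2^j$, until it meets at most one picked row. Then delete that row's columns. Any remaining large component avoids all picked rows, so its traces have mass at most $2^{-j-1}$.

Round $j$ deletes mass $O(2^{-j/2}\sqrt N\log^2(2^{j+1}N))$, and these amounts sum to $O(N^{2/3})$. The process stops once $2^{-j}$ is below the smallest positive entry of $x$. ∎

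The usual recursion [14] now gives a division into small groups.

**Lemma 2.6.** *For $0<\delta<1$ there is an integer $P_\delta=O(\delta^{-3})$ with the following property. Let $k\ge1$ and $x\in[0,1]^V$. In expected polynomial time we can find groups $V_g\subseteq V$ covering $V$ such that*

- *every row of mass at most $k$ lies in some group, and*
- *$x(V_g)\le P_\delta k$ for all $g$, and $\sum_gx(V_g)\le(1+\delta)x(V)$.*

*Proof.* Discard the other rows and divide all masses by $k$. Start with the single group $V$. While a group has mass $N>P_\delta$, apply Lemma 2.5 to it. Arrange the components in two classes of mass at most $2N/3$, and add $S$ to both. Each row of the old group lies in one of the new groups.

The new masses $N_1,N_2$ lie in $[N/3,3N/4]$ and sum to at least $N$. Thus $N_1^{2/3}+N_2^{2/3}-N^{2/3}=\Omega(N^{2/3})$, which bounds $x(S)$ up to a constant. If any split occurs, every final group has mass at least $P_\delta/3$. Telescoping, the total duplicated mass $D$ satisfies
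$$D=O\Big(\sum_gx(V_g)^{2/3}\Big)=O(P_\delta^{-1/3})\,(x(V)+D).$$
A suitable $P_\delta=O(\delta^{-3})$ gives $D\le\delta x(V)$. ∎

### 2.3 Gradual mixing

Let $Y_1,\dots,Y_r\subseteq V$ have union $W$ and average $\bar y=\frac1r\sum_iY_i$. The *depth* of a row is $m(e)=|e\cap W|$. We construct one solution that looks, to each row, like a convex combination of the $Y_i$. To deep rows it looks like $\bar y$.

**Lemma 2.7.** *For $0<\eta<1$ there is an integer $k_\eta=2^{\mathrm{poly}(1/\eta)}$ with the following property. Given $Y_1,\dots,Y_r$, we can sample sets $Y^-\subseteq Y^+\subseteq W$ such that:*

1. *$E|Y^+\setminus Y^-|\le\eta|W|$, and $\Pr[v\in Y^-]\le\bar y_v\le\Pr[v\in Y^+]$ for all $v$.*
2. *For every row $e$ there is a probability vector $p$, which is uniform if $m(e)>k_\eta$, such that*
$$|Y^-\cap e|-\eta\, m(e)\ \le\ \sum_ip_i|Y_i\cap e|\ \le\ |Y^+\cap e|+\eta\, m(e).$$

*Proof.* Put
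$$R=\lceil6/\eta\rceil,\qquad T=\lceil R\ln(3R/\eta)\rceil,\qquad L=R(T+1),\qquad P=P_{\eta/(3L)}.$$
Let $Q=\mathrm{poly}(1/\eta)$ be a large integer, specified below, and set $k_\eta=Q^L$.

For each $\ell=1,\dots,L$, apply Lemma 2.6 to the columns of $W$, with unit masses, $k=Q^\ell$ and $\delta=\eta/(3L)$. Let $S_0$ consist of the columns that lie in two groups of some one of these divisions. Then $|S_0|\le\eta|W|/3$.

Let $\Pi_\ell$ be the partition of $W\setminus S_0$ into components, using only the rows of depth at most $Q^\ell$. Let $\Pi_0$ be the partition into singletons. These partitions are nested, so each part has one *ancestor* at every higher level. Every part at level $\ell$ has size at most $PQ^\ell$.

Figure 1 defines a random set $Y$. Along a chain of ancestors, this is the inheritance rule of seed bank models in population genetics [16].

> **Figure 1.** The mixing procedure.
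>
> 1. Independently for each level $\ell$ and each part $C\in\Pi_\ell$, draw a *jump* $J_C\in\{1,\dots,R\}$ and a *label* in $\{1,\dots,r\}$, both uniformly.
> 2. Process the levels from $L$ down to $0$. If $\ell+J_C\le L$, the *type* of $C$ is the type of its ancestor at level $\ell+J_C$. Otherwise its type is its own label.
> 3. Put $v\in W\setminus S_0$ into $Y$ if $v\in Y_i$, where $i$ is the type of $\{v\}$.

A column thus finds its type by a random walk up its ancestors. The type is uniform, so $\Pr[v\in Y]=\bar y_v$ for $v\in W\setminus S_0$. We enlarge $S_0$ to a set $S$ in the two claims below, and return $Y^-=Y\setminus S$ and $Y^+=Y\cup S$. Write $e^\circ=e\cap W\setminus S_0$.

**Claim 1.** *For each $C\in\Pi_1$, all columns of $C$ have the same type with probability at least $1-\eta/3$.*

Each column of $C$ first jumps to $C$ or to one of its ancestors at levels $2,\dots,R$. Compare the walks that start at levels $1$ and $j\le R$ of this chain, always advancing the lower one. Their distance stays below $R$, so each step makes them meet with probability $1/R$. Neither walk passes level $L$ within $T$ steps. They therefore fail to meet with probability at most $(1-1/R)^T\le\eta/(3R)$. A union bound over $j$ proves the claim.

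Add to $S$ every $C\in\Pi_1$ for which this event fails. If $m(e)\le Q$, then $e^\circ$ lies in one part of $\Pi_1$. So either $e\cap W\subseteq S$, or $Y\cap e=Y_i\cap e^\circ$ for some $i$.

**Claim 2.** *For every row $e$ of depth $m>Q$ there is a random probability vector $p$, uniform if $m>Q^L$, such that*
$$\Big||Y\cap e|-\sum_ip_i|Y_i\cap e^\circ|\Big|\le\eta m\tag{2.1}$$
*fails with probability at most $2\exp\big(-\eta^2\max\{Q,m^{1/L}\}/(2P)\big)$.*

Choose $\ell$ with $Q^{\ell-1}<m\le Q^\ell$, or take $\ell=L+1$ if $m>Q^L$. Condition on all jumps and labels at levels $\ell-1$ and above.

The walk of a column visits level $\ell-1$ with a probability $u$ that is the same for all columns. We have $u\le3/R\le\eta/2$. Indeed, the probability of visiting level $j$ is $(1+1/R)^{j-1}/R$ for $1\le j\le R$, and for larger $j$ it is the average of the previous $R$ values.

A walk that skips level $\ell-1$ does one of two things. It may land at a level in $[\ell,L]$, where all columns of $e^\circ$ have the same ancestor. Or it may stop below level $\ell-1$ and take a uniform label on which we have not conditioned. Hence, given that the walk skips level $\ell-1$, the type has the same distribution $p$ for all columns of $e^\circ$. If $\ell=L+1$, only the second case occurs and $p$ is uniform. It follows that the conditional mean of $|Y\cap e|$ is within $um\le\eta m/2$ of $\sum_ip_i|Y_i\cap e^\circ|$.

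Under our conditioning, the parts of $\Pi_{\ell-2}$ contribute independently to $|Y\cap e|$, and each has size at most $PQ^{\ell-2}$. By Hoeffding's inequality, a deviation of more than $\eta m/2$ from the mean has probability at most $2\exp(-\eta^2m/(2PQ^{\ell-2}))$. Since $m>Q^{\ell-1}$, we have $m/Q^{\ell-2}\ge\max\{Q,m^{1/L}\}$. This proves the claim.

Add $e\cap W$ to $S$ whenever (2.1) fails. This event depends on $e$ only through its trace on $W$. By Lemma 2.1, the expected number of columns added is at most
$$O(|W|)\sum_{m>Q}m^{h+1}\exp\big(-\eta^2\max\{Q,m^{1/L}\}/(2P)\big).$$
Since $\ln m\le L\ln\max\{Q,m^{1/L}\}$, a sufficiently large $Q=\mathrm{poly}(L,P,1/\eta)$ makes this at most $\eta|W|/3$.

Altogether $E|S|\le\eta|W|$, which gives property 1. Property 2 is trivial for rows with $e\cap W\subseteq S$. For the other rows it follows from the two claims and $S_0\subseteq S$. ∎

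### 2.4 Rounding for multi-cover

We use the round-or-cut method [6]. Given $x\in[0,1]^V$ with $Ax\ge d$, we do one of two things. Either we find an inequality that is valid for all integer solutions and violated by $x$, or we sample a solution of expected weight $(1+O(\epsilon))w^Tx$.

This suffices. For a budget $B$, the ellipsoid method either reaches a point with $w^Tx\le B$ that we can round, or proves that no integer solution has weight at most $B$. After rounding the weights to multiples of $\epsilon$, we can try every budget.

Assume $\epsilon$ is small, and choose the parameters in this order:
$$\delta=\frac1{\lceil\rho/\epsilon^2\rceil},\qquad r=\frac{2m_\delta P_\delta}\delta,\qquad \eta=\frac\delta r,\qquad \kappa=2k_\eta,\qquad K=\frac{P_\delta\kappa}\delta .$$
There is no circularity, because $P_\delta$ does not depend on the row mass in Lemma 2.6. Note that $K=2^{\mathrm{poly}(\rho/\epsilon)}$ and $2K/r=\kappa/m_\delta$.

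First take all columns with $x_v\ge1-\epsilon$. This costs at most $1/(1-\epsilon)$ times their share of $w^Tx$. Remove them, reduce the demands, and discard satisfied rows. From now on $V$, $x$ and $d$ refer to the residual instance, so $x_v<1-\epsilon$ for all $v$. Call a row *small* if $x(e)\le\kappa$, and *large* otherwise.

**Local distributions.** Apply Lemma 2.6 with $k=\kappa$. For each group $V_g$, introduce a variable $y_\sigma\ge0$ for every $\sigma\subseteq V_g$ with $|\sigma|\le K$ that satisfies all small rows contained in $V_g$. Test the system
$$\sum_{\sigma\ni v}y_\sigma\le x_v\quad(v\in V_g),\qquad\qquad\sum_\sigma y_\sigma\ge1-\frac{x(V_g)}K .\tag{2.2}$$
This system is feasible when $x$ is replaced by any integer solution $O$ of the original instance. If $|O\cap V_g|\le K$, put $y_{O\cap V_g}=1$, and otherwise put $y=0$. So if (2.2) is infeasible, Farkas' lemma gives the required inequality.

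Otherwise $\sum_\sigma y_\sigma\ge1-\delta$. Normalizing gives a random set $\sigma$ with marginals $q_v\le x_v/(1-\delta)$. Add to it an independent random set with marginals $\max\{0,(x_v-q_v)/(1-q_v)\}\le x_v$, where the marginal is $0$ if $q_v=1$. Systematic sampling provides such a set with at most $\lceil x(V_g)\rceil\le K$ members. The resulting set has size at most $2K$, satisfies the small rows in $V_g$, and has marginals in $[x_v,x_v/(1-\delta)]$.

**A few solutions.** Draw $r$ independent such sets $\sigma_{g,i}$ for each group, and put $Y_i=\bigcup_g\sigma_{g,i}$. Every $Y_i$ satisfies every small row. Moreover,
$$E[w^T\bar y]\le(1+O(\rho\delta))\,w^Tx,\qquad E|W|\le2r\,x(V).$$

Assign each column to one group containing it. Let $Z_{g,i}$ be $1/r$ times the indicator of the columns of $\sigma_{g,i}$ assigned to $g$. The sum $Z$ of these vectors satisfies $Z\le\bar y$ and $x\le E[Z]\le x/(1-\delta)$.

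Apply Lemma 2.2 with parameter $\delta$ and $b=\kappa/m_\delta$. The set $U$ has $E[x(U)]\le2\delta x(V)$, and every large row not contained in $U$ has $\bar y(e)\ge(1-2\delta)x(e)$. Such a row has depth $m(e)\ge\bar y(e)>k_\eta$.

**One solution.** Apply Lemma 2.7 to $Y_1,\dots,Y_r$. By property 1,
$$E[w^TY^+]\le E[w^T\bar y]+\rho\eta E|W|\le(1+O(\rho\delta))\,w^Tx.$$
By property 2, every row not contained in $U$ satisfies
$$|Y^+\cap e|\ge(1-2\delta)d_e-\eta\,m(e).\tag{2.3}$$
For a small row this holds because every $Y_i$ satisfies it. For a large row it holds because $p$ is uniform.

**Repair.** On $V\setminus Y^+$, define
$$\hat x=\min\Big\{1,\ x\cdot\mathbf 1_U+\frac{3\delta}\epsilon\,x+\eta\,\mathbf 1_W\Big\},$$
with all operations taken coordinatewise. We claim that $\hat x$ fractionally meets the remaining demands.

Let $|Y^+\cap e|<d_e$. If $e\subseteq U$, then $\hat x(e\setminus Y^+)\ge x(e\setminus Y^+)\ge d_e-|Y^+\cap e|$. Otherwise, (2.3) and $\eta\le\delta$ give
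$$d_e-|Y^+\cap e|\le3\delta d_e+\eta\,|e\cap W\setminus Y^+| .$$
We also have $x(e\setminus Y^+)\ge d_e-(1-\epsilon)|Y^+\cap e|\ge\epsilon d_e$. Since $3\delta/\epsilon+\eta\le1$, the last two terms of $\hat x$ supply the missing demand.

The expected mass of $\hat x$ is $O(\delta/\epsilon)\,x(V)$. Lemma 2.3 therefore completes $Y^+$ to a feasible solution at an expected extra weight of $O(\rho\delta/\epsilon)\,x(V)=O(\epsilon)\,w^Tx$. The running time is dominated by the systems (2.2), which have $n^{O(K)}$ variables.

### 2.5 Rounding for packing

Keep the same parameters. Given $x\in[0,1]^V$ with $Ax\le d$, define small and large rows as before and apply Lemma 2.6. Delete the columns lying in two or more groups, which loses mass at most $\delta x(V)$. The groups are now disjoint, and what remains of each small row lies in one group.

For each group, introduce $y_\sigma\ge0$ for every feasible packing $\sigma\subseteq V_g$ with $|\sigma|\le K$, and test
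$$\sum_{\sigma\ni v}y_\sigma=x_v\quad(v\in V_g),\qquad\qquad\sum_\sigma y_\sigma\le1+\frac{x(V_g)}K .$$
Every integer solution passes this test, since its part in $V_g$ can be split into sets of size at most $K$. So again we either find a cut or have a solution $y$.

In the latter case, draw $\sigma$ with probability $y_\sigma/(1+\delta)$, and the empty set with the remaining probability. Form $Y_1,\dots,Y_r$ as before. Each satisfies all small rows, and $E[\bar y]=x/(1+\delta)$.

Apply Lemma 2.2 to $Z=\bar y$ with parameter $\delta$ and $b=\kappa/m_\delta$, and remove $U$ from every $Y_i$. This loses expected mass at most $\delta x(V)$. A large row has $d_e>\kappa$, so afterwards every row satisfies $\bar y(e)\le(1+3\delta)d_e$. In particular, $m(e)\le2rd_e$.

Now apply Lemma 2.7. A large row of depth at most $k_\eta$ is trivially satisfied. For every other row, property 2 gives $|Y^-\cap e|\le(1+5\delta)d_e$. By property 1, $E[w^TY^-]\ge(1-O(\rho\delta))w^Tx$.

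Removing the excess is a multi-cover problem on the columns of $Y^-$, and the constant vector $5\delta$ is a fractional solution to it. By Lemma 2.3, we restore feasibility by removing $O(\delta)|Y^-|$ columns in expectation. Rescaling $\epsilon$ completes the proof of Theorem 1.1. ∎

## 3 Proof of Theorem 1.2

We use the following consequence of the sparsification lemma [15], the quasi-linear PCP theorem [11] and the reductions of [20]. Under ETH there are constants $\gamma>0$ and $\Delta$ such that vertex cover cannot be approximated within $1+\gamma$ in time $2^{O(\sqrt q)}$ on graphs with $q$ edges and maximum degree $\Delta$.

The reduction rests on a priority effect, related to the priority covering problems of [7]. A large bundle of cheap disks acts as one object. A point whose demand equals the size of that bundle barely notices the few heavier disks that also contain it. Connections of different priorities can therefore cross.

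**Routing the graph.** Let $G$ be such a graph, without isolated vertices, and fix an integer $t\ge3$. We route its edges by a radix sort, as in stack layouts of subdivisions [12].

Number the edges with $t$ digits in base $b=\lceil q^{1/t}\rceil$. Let $\Lambda_0$ list the $2q$ half-edges so that those at a common vertex are consecutive. Obtain $\Lambda_i$ by stably sorting $\Lambda_{i-1}$ on the $i$-th least significant digit. In $\Lambda_t$, the two halves of every edge are adjacent.

Write $\Lambda_0,\dots,\Lambda_t$ in order around the unit circle, reversing the odd-numbered lists. For each half-edge and each $i\ge1$, a *link* joins its entries in $\Lambda_{i-1}$ and $\Lambda_i$. Links with the same $i$ and the same $i$-th digit form a *page*. The links of a page are nested, because the sort is stable and one of the two lists is reversed. Number the pages $1,\dots,D$, where $D=tb$.

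Replace each entry by one or two consecutive rational *positions* on the circle, one for each link ending there. Links become chords with distinct ends, and the chords of a page do not cross. Insert one more position, a *junction*, between the two entries of each edge in $\Lambda_t$.

**Disks and points.** Put $n_0=|V(G)|+8tq$, $B=8tqn_0$ and $M_p=B^p$. There are three kinds of *nodes*, each of total weight $1$.

- For every vertex of $G$, and for every entry of $\Lambda_1,\dots,\Lambda_t$, there is one *heavy* disk of weight $1$. It owns the positions of that vertex or entry. Each junction is owned by both adjacent entries.
- For every link on page $p$ there is a *bridge* of $M_p$ identical disks, each of weight $1/M_p$.
- For each end of that link there is a *port* of $M_p$ disks, each of weight $1/M_p$.

Each junction is a point of demand $1$. At each end of a link on page $p$ we place $M_p$ *outer points* of demand $1$ and one *inner point* of demand $M_p$.

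**Lemma 3.1.** *The disks and points can be placed so that:*

1. *A junction lies only in its two heavy disks.*
2. *An outer point lies only in the heavy disk owning its position and in one disk of its port. Distinct outer points use distinct port disks.*
3. *An inner point of page $p$ lies in all disks of its port and its bridge. Any other disk containing it is heavy or belongs to a bridge on a page $p'<p$.*

*Proof.* The positions owned by a heavy disk are consecutive. We can thus choose that disk to contain them in its interior and to avoid all other positions.

Choose radii $1>R_1>\dots>R_D$ very close to $1$, and fix a page $p$. For each of its chords $c$, let $\lambda_c$ be a non-zero affine function vanishing on $c$, and put $\varphi=\sum_c|\lambda_c|$. Every $\lambda_{c'}$ with $c'\ne c$ has a constant sign on $c$. Let $\psi_c$ be the sum of these functions, each multiplied by that sign. Then $\varphi-\psi_c$ vanishes at the ends of $c$, and it exceeds some $\tau>0$ at all other positions.

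Write $\psi_c(u)+\tau=a\cdot u+a_0$, and let $\beta>0$ be small. Place the inner point of a position $u$ on this page at $(R_p+\beta\varphi(u))u$. Give the bridge of $c$ center $\beta a$ and radius $R_p+\beta a_0$. The distance from this center to the inner point of $u$, minus the radius, equals
$$\beta\,(\varphi(u)-\psi_c(u)-\tau)+O(\beta^2).$$
For small $\beta$, this is negative exactly at the two ends of $c$. Also for small $\beta$, the bridge lies strictly inside the unit circle and excludes the inner points of earlier pages.

Let $z$ be the inner point of position $u$. Place the outer points very close to $u$, on the circle through $u$ centered at $z$. For each outer point $z'$, take the disk with diameter $zz'$ as a port disk. It contains $z$ and $z'$ but no other outer point. Since $R_p$ is close to $1$, the whole port lies in a tiny neighborhood of $u$, so it creates no other incidences. All coordinates can be chosen rational, with bit length polynomial in $q$. ∎

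Each edge of $G$ has now become a path of nodes. From either end, it passes $t$ times through a port, a bridge, a port and a heavy disk, and the two halves meet at the junction. The path has $8t$ interior nodes, and there are $n_0$ nodes in all. Let $\mathrm{vc}$ be the vertex cover number of $G$.

**Lemma 3.2.** *There is a multi-cover of weight $\mathrm{vc}+4tq$. Conversely, a multi-cover of weight $\omega$ yields a vertex cover of $G$ of size at most $\omega-4tq+1/2$.*

*Proof.* A vertex cover of $G$ extends to the subdivided graph by adding $4t$ nodes on each path. Taking all disks of these nodes meets every demand.

Conversely, consider a multi-cover, and let $y_\nu\in[0,1]$ be the weight it takes from node $\nu$. By Lemma 3.1, consecutive nodes satisfy $y_\nu+y_{\nu'}\ge1$ if one of them is heavy. For a port and a bridge on page $p$, the inner point lies in at most $n_0M_{p-1}$ other disks, where $M_0=1$. So in that case $y_\nu+y_{\nu'}\ge1-n_0/B$.

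Pairing consecutive interior nodes shows that each path contributes at least $4t-4tn_0/B$. If neither end of the path is chosen, both extreme ports are taken in full. Pairing the remaining nodes then gives $4t+1-4tn_0/B$.

The error terms sum to $1/2$. Hence the number of chosen vertices of $G$ plus the number of uncovered edges is at most $\omega-4tq+1/2$. Add one end of each uncovered edge. ∎

Since $\mathrm{vc}\ge q/\Delta$, a $(1+\epsilon)$-approximate multi-cover gives a vertex cover of size at most $(1+O(\epsilon t\Delta))\,\mathrm{vc}+1/2$. We may therefore choose $t=\Theta(\gamma/(\epsilon\Delta))$ so that the ratio is at most $1+\gamma$ for large $q$.

The instance has size $n=O(n_0B^D)$, so $\log n=O(q^{1/t}\log q)$ for fixed $t$. A running time of $2^{(\log n)^{t/3}}$ is then $2^{O(\sqrt q)}$, contradicting ETH. Multiplying the weights by $M_D\le n$ makes them integers.

For packing, give each point a capacity equal to the number of disks containing it minus its demand. Feasible packings are exactly the complements of multi-covers. The total weight before scaling is $n_0=O(tq)$, so a $(1-\epsilon)$-approximate packing gives a multi-cover with additive error $O(\epsilon tq)$. The same argument applies. This completes the proof of Theorem 1.2. ∎
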